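# Noise Channels in Adversarial Nonlinear Bandits: Decodable Interactions and the Limits of Feedback Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner selects $K$ of $N$ arms and earns a known link of their average value. Anonymous (2027) showed that weakly nonlinear links can have polynomially smaller regret under semi-bandit feedback than under Bernoulli reward feedback. We study how far this separation extends to other observations. For fixed $K$ and $N\ge2K$, we prove a regret lower bound for every continuous link and every weakly continuous scalar channel applied to the selected average. The bound is the value of a one-dimensional bias–variance problem. For $K=2$, it equals the minimax regret within a factor $O(\log^{3/2}N)$ at every horizon. In particular, for $K=2$, the link $(1-\epsilon)x+\epsilon x^2$ with $\epsilon\le1/2$, a fixed number $m$ of Bernoulli samples per round, and $T\ge N^2$, the regret is
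$$\widetilde\Theta\big(\sqrt{NT}+\epsilon N\sqrt T+\min\{\epsilon^mT,\,N\sqrt T\}\big).$$
A second sample therefore removes the separation at the scales for which it was stated, although it returns at longer horizons. Under additive uniform noise on $[-1,1]$, nonnegative polynomial mixtures have no separation beyond logarithms, for any fixed $K$ and any horizon. Finally, for every $K\ge3$, we construct an example whose regret exceeds our general lower bound by a factor $\exp(c_K\sqrt{\log N})$. Thus the characterization holds for all links and channels when $K=2$, and for no larger $K$.

## 1 Introduction

Reward noise in bandit problems is usually summarized by its variance. For adversarial nonlinear rewards, this summary can miss polynomial factors. A weak interaction is cheap to learn when the feedback lets the learner separate it from the strong low-order part of the reward. Whether this is possible depends on the entire law of the noise.

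The issue already appears for pairs, with the link $g_\epsilon(x)=(1-\epsilon)x+\epsilon x^2$ of the selected average $x$. From one Bernoulli sample of the reward, the learner can estimate only affine functions of $g_\epsilon$ without bias. From two samples $Y_1,Y_2$ taken in the same round, it can form $\epsilon Y_1Y_2$. This statistic has size at most $\epsilon$, and its mean is $\epsilon x^2+O(\epsilon^2)$, so it nearly isolates the interaction. Playing an action twice is no substitute, because the adversary can change the arm values between rounds. Which channels permit such decoding, and what does imperfect decoding cost?

Two papers set the background. Han et al. (2021) found the regret exponents of a fixed smooth link under Bernoulli feedback, with link-dependent constants. Anonymous (2027) found semi-bandit rates that are uniform in the interaction amplitudes and used them to separate coordinate feedback from Bernoulli feedback. Neither determines amplitude-uniform rates for other noise laws.

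**Undecodable interactions.** At each order $s$, we define a decoding cost $D_s$. It measures how cheaply a statistic of the observation can cancel the link modulo polynomials of degree below $s$. We prove that regret is at least $c_K\sum_sD_s$ for every continuous link and weakly continuous channel (Theorem 1).

**A matching law for pairs.** For $K=2$, the same sum is an upper bound within a factor $O(\log^{3/2}N)$ (Theorem 2). The constants do not depend on the link, the channel, or the horizon. For every $K\ge3$, the corresponding statement fails with any power of $\log(NT)$ (Theorem 7).

**The extent of the separation.** For $K=2$ and $g_\epsilon$, each additional Bernoulli sample multiplies the undecodable amplitude by $\epsilon$ (Theorem 3). Every continuous, unbiased reward-noise model with a finite alphabet is eventually separated from semi-bandit feedback, except at finitely many amplitudes (Corollary 4). Additive uniform noise, in contrast, attains the semi-bandit amplitude law of Anonymous (2027) for every fixed $K$ (Theorem 5).

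**Contribution and positioning.** The main contribution is a lower bound that is uniform over links and channels, together with the exact range of action sizes for which it is always tight up to logarithms. Take $K=2$, $\epsilon=N^{-1/4}$ and $T=\lceil N^{5/2}\rceil$. Anonymous (2027) obtains regret $\Theta(N^{9/4})$ from one Bernoulli sample and $\widetilde\Theta(N^2)$ from coordinates. We obtain $\widetilde\Theta(N^2)$ from two Bernoulli samples. At $T=N^3$, two samples give $\widetilde\Theta(N^{5/2})$ and three give $\widetilde\Theta(N^{9/4})$. Table 1 lists the closest results, and Appendix E credits the techniques used.

*Table 1: Closest results.*

| Work | Earlier result | This paper |
|---|---|---|
| Han et al. (2021) | Bernoulli-feedback exponents for each fixed smooth link | A lower bound uniform over continuous links and channels |
| Anonymous (2027) | A semi-bandit amplitude law, and a separation from one Bernoulli sample at $K=2$ | The rate at $K=2$ for all such links and channels, and a bounded noisy channel attaining that amplitude law |
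| Lattimore et al. (2020) | Amplification of approximation error for worst-case linear features | Superpolylogarithmic amplification of decoding error for a known polynomial link and fixed $K\ge3$ |

## 2 Problem Setup and Background

### 2.1 Nonlinear bandits with a scalar channel

Throughout, $K\ge2$ and $N\ge2K$. The actions are the $M=\binom NK$ subsets of $[N]$ of size $K$. An oblivious adversary fixes $v_1,\dots,v_T\in[0,1]^N$. Action $S$ earns $g(x_t(S))$ in round $t$, where
$$x_t(S)=\frac1K\sum_{i\in S}v_{t,i}$$
and $g:[0,1]\to[0,1]$ is known and continuous. Using the average in place of the sum only rescales the argument of the link.

A *channel* is a known family $Q=(Q_x)_{x\in[0,1]}$ of probability laws on $\mathbb R$ that is weakly continuous in $x$. After choosing $S_t$, the learner observes only a fresh sample $Y_t\sim Q_{x_t(S_t)}$. The minimax regret is
$$\mathfrak R_Q=\inf_{\text{policies}}\ \sup_{v_{1:T}}\ \max_S\ \mathbb E\sum_{t=1}^T\big[g(x_t(S))-g(x_t(S_t))\big].$$
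Examples include the exact aggregate $Y=x$, the noiseless reward $Y=g(x)$, and the *$m$-sample channel*, in which $Y$ is the average of $m$ independent $\mathrm{Bernoulli}(g(x))$ variables.

We write $\mathfrak R_{\rm SB}$ for the minimax regret when all selected coordinates are observed. Such a learner can simulate any channel, so $\mathfrak R_{\rm SB}\le\mathfrak R_Q$.

### 2.2 Semi-bandit benchmark

Let $r_s=\binom Ns/\binom Ks$ and $\psi_s=\min\{T,\sqrt{r_sT}\}$. Both are nondecreasing in $s$, and $r_1\ge2$. For a probability vector $\beta$ on $[K]$, put
$$g_\beta^+(x)=\sum_{j=1}^K\beta_jx^j,\qquad g_\beta^-(x)=1-g_\beta^+(1-x),\qquad F_\beta=\sum_{j=1}^K\beta_j\psi_j.$$
For either link, Theorem 3 of Anonymous (2027) gives
$$c_KF_\beta\le\mathfrak R_{\rm SB}\le C_K\sqrt{\log N}\,F_\beta.\tag{1}$$
We use (1) only to compare our rates with semi-bandit rates. Constants depend only on their subscripts unless stated otherwise, and $\widetilde\Theta$ hides powers of $\log N$.

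### 2.3 Decoding costs

A *statistic* is a Borel function $f:\mathbb R\to\mathbb R$ with
$$\|f\|_Q:=\sup_x\Big(\int f^2\,dQ_x\Big)^{1/2}<\infty.$$
Its mean $Qf(x)=\int f\,dQ_x$ satisfies $|Qf|\le\|f\|_Q$. Let $E_d(\phi)$ be the uniform distance on $[0,1]$ from $\phi$ to the polynomials of degree at most $d$. Define
$$D_s(\Lambda)=\inf_f\Big\{\Lambda T\,E_{s-1}(g-Qf)+\|f\|_Q\sqrt{r_sT}\Big\},\qquad D_s=D_s(1),\qquad\Phi=\sum_{s=1}^KD_s.\tag{2}$$
The first term charges for the high-order part of the link that $f$ fails to cancel. The second charges for estimating $f$ across all $s$-subsets. Since $E_{s-1}(g)\le E_{s-1}(g-Qf)+\|f\|_Q$,
$$D_s\ge E_{s-1}(g)\,\psi_s.\tag{3}$$
Equality holds for the exact aggregate: take $f=0$, or let $f$ be $g$ minus its best approximant.

## 3 Undecodable Interactions Force Regret

The cost $D_s$ concerns only estimators that apply a fixed statistic to each observation. It nevertheless bounds every adaptive policy.

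**Theorem 1 (Channel lower bound).** *For every continuous link, every channel, and all $N\ge2K$ and $T\ge1$,*
$$\mathfrak R_Q\ge c_K\Phi.$$

The proof starts from a minimax dual of (2). This supplies a signed measure $\rho$ on $[0,1]$ that annihilates polynomials of degree below $s$ and raises the mean reward. It also supplies a masking distribution against which the effect of $\rho$ on the observation is hard to detect.

The adversary must then apply $\rho$ to exactly those actions that contain a hidden $s$-set. We show that a fixed multiple of every such $\rho$ is a mixture of parity perturbations with different locations, step sizes and biases. The individual perturbations may be easy to detect, but their effects on the observation nearly cancel in the mixture. Appendix A gives the proof.

## 4 Decodable Interactions and Matching Rates

**Theorem 2 (Channel upper bounds).** *Consider any continuous link, any channel, $N\ge2K$ and $T\ge1$.*

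*(a) If $K=2$, then, with universal constants,*
$$c\,\Phi\le\mathfrak R_Q\le C(\log N)^{3/2}\,\Phi.$$

*(b) For every $K$,*
$$\mathfrak R_Q\le C_K\sqrt{\log N}\,\sum_{s=1}^KD_s\big(N^{(K-1)/2}\big).$$

Suppose $F_s$ nearly attains $D_s$. For $s<K$, the mean of $F_s-F_{s+1}$ is close to a polynomial of degree $s$. The learner can therefore reconstruct its value at one action from observations of other actions. Reconstruction also multiplies the approximation error, which accounts for the factor $N^{(K-1)/2}$ in (b).

When $K=2$, actions are edges of a graph, and a linear reward on an edge is an alternating sum along any odd path joining its endpoints. Averaging over many edge-disjoint paths of logarithmic length controls both the variance and the error. Appendix B proves both parts.

## 5 The Extent of the Feedback Separation

We first evaluate the law for the link $g_\epsilon(x)=(1-\epsilon)x+\epsilon x^2$ used in the separation of Anonymous (2027). At $K=2$, its semi-bandit regret is $\widetilde\Theta(\psi_1+\epsilon\psi_2)$. All proofs for this section are in Appendix C.

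**Theorem 3 (A hierarchy of Bernoulli channels).** *Let $K=2$ and fix $m\ge1$. Uniformly over $N\ge4$, $T\ge1$ and $0<\epsilon\le1/2$, the $m$-sample channel for $g_\epsilon$ has*
$$\mathfrak R_Q=\widetilde\Theta_m\Big(\psi_1+\epsilon\psi_2+\min\{\epsilon^mT,\,N\sqrt T\}\Big).$$

Thus $m$ samples match semi-bandit feedback up to logarithms for $T=O(N^2\epsilon^{2-2m})$. For $m=2$, this covers all the scales $\epsilon=N^{-\alpha}$, $T=\lceil N^{2+2\alpha}\rceil$ at which the earlier separation was stated.

Once $T\ge N^2\epsilon^{-2m}$, the rate is $N\sqrt T$, as it is with one sample. At that threshold, one further sample multiplies the rate by $\epsilon+N^{-1/2}$. Hence, for $\epsilon=N^{-\alpha}$, consecutive levels of the hierarchy are polynomially separated at some horizon.

The return of the separation at long horizons is a general property of finite alphabets.

**Corollary 4 (Finite alphabets).** *Let $(P_y)_{y\in[0,1]}$ be a weakly continuous family of laws on a fixed set of $n$ real numbers, with $P_y$ having mean $y$. Let $K=2$ and $Q_x=P_{g_\epsilon(x)}$. For all but at most $n$ values of $\epsilon\in(0,1/2]$,*
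$$\mathfrak R_Q\ge cN\sqrt T\qquad\text{whenever }N\ge4\text{ and }T\ge C_{P,\epsilon}N^2.$$

The finite alphabet cannot be replaced by boundedness of the observation.

**Theorem 5 (Bounded noise without separation).** *Let $g\in\{g_\beta^+,g_\beta^-\}$ and $Y=g(x)+W$, where $W$ is uniform on $[-1,1]$. For all $K$, $N\ge2K$, $T$ and $\beta$,*
$$\mathfrak R_Q\le C_K\sqrt{\log N}\,F_\beta.$$
*Consequently, $\mathfrak R_{\rm SB}\le\mathfrak R_Q\le C'_K\sqrt{\log N}\,\mathfrak R_{\rm SB}$.*

The amplitude law (1) is therefore attainable from one bounded, unbiased reward observation per round. That observation has variance $1/3$, which exceeds the variance of any Bernoulli sample.

For other links, a separation can occur with no noise at all.

**Corollary 6 (A noiseless separation).** *Let $K=2$, $N\ge4$, $0<\epsilon\le1/2$ and $g(x)=\min\{1,x/(1-\epsilon)\}$. The noiseless reward channel has regret $\widetilde\Theta(\psi_1+\min\{\epsilon T,N\sqrt T\})$. The exact aggregate has regret $\widetilde O(\psi_1+\epsilon\psi_2)$.*

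## 6 Failure of the Law for Larger Actions

Theorem 2(a) suggests that the orders might always contribute additively. This already fails for triples.

**Theorem 7 (Amplification of decoding error).** *Fix $K\ge3$. Let*
$$g(x)=(1-\epsilon)x+\epsilon x^K,\qquad\epsilon=N^{-K},\qquad T=N^{4K+1},$$
*and let $Q$ be the $(2K-2)$-sample channel. For all sufficiently large $N$,*
$$\Phi\le C_K\sqrt{NT}\qquad\text{and}\qquad\mathfrak R_Q\ge e^{c_K\sqrt{\log N}}\sqrt{NT}.$$

The adversary uses the order-$K$ term to confine the learner to a hypergraph with no short cycles. It raises the arm means on one hidden edge, cancels the change on neighboring edges, and continues outward. The required correction shrinks by a factor $K-1$ at each step. After about $\sqrt{\log N}$ steps, it can be absorbed into a perturbation that the channel does not register. The hidden edge then has an advantage much larger than the decoding error, while all other edges look unchanged. Appendix D gives the construction.

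## 7 Scope and Limitations

The channel must be known and depend on the arms only through their average. The dependence of constants on $K$ and $m$ is not optimized, and no claim is made about computing optimal statistics. For $K\ge3$, we place the worst-case ratio $\mathfrak R_Q/\Phi$ between $e^{c_K\sqrt{\log N}}$ and $C_KN^{(K-1)/2}\sqrt{\log N}$, but do not determine it. Theorem 7 uses $2K-2$ samples and says nothing about the one-sample channel.

## A Proof of the Channel Lower Bound

For a signed measure $\rho$ on $[0,1]$, write $\rho(\phi)=\int\phi\,d\rho$ and $\rho Q=\int Q_x\,d\rho(x)$. Let $\|\rho\|$ be its total absolute mass. Let $\mathcal M_s$ consist of the measures with $\|\rho\|\le1$ that annihilate polynomials of degree below $s$. This set is convex and weak-* compact. By the Hahn–Banach theorem, every continuous $\phi$ satisfies
$$E_{s-1}(\phi)=\max_{\rho\in\mathcal M_s}\rho(\phi).\tag{4}$$

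Write $\Delta_u^s\phi(y)=\sum_{j=0}^s(-1)^{s-j}\binom sj\phi(y+ju)$. We use Whitney's theorem (1957): for continuous $\phi$,
$$E_{s-1}(\phi)\le C_s\sup\{|\Delta_u^s\phi(y)|:\ y,u\ge0,\ y+su\le1\}.$$

### A.1 Realizing a signed measure by parities

Let $\Theta=\{(a,h,q):a,h\ge0,\ a+h\le1,\ 1/4\le q\le3/4\}$. For $\theta\in\Theta$ and a fixed order $s$, define
$$L_\theta(\phi)=\mathbb E_{J\sim\mathrm{Bin}(K-s,q)}\,\Delta^s_{h/K}\phi(a+hJ/K).$$

**Lemma 8 (Realization).** *There is $\gamma=\gamma_K\in(0,1]$ with the following property. For every $s\in[K]$ and $\rho\in\mathcal M_s$, some probability law $\nu$ on $\Theta\times\{\pm1\}$ satisfies $\int\sigma L_\theta\,d\nu(\theta,\sigma)=\gamma\rho$.*

*Proof.* Fix a continuous $\phi$ and put $B=\sup_\theta|L_\theta(\phi)|$. For fixed $a$ and $h$, the quantity $L_\theta(\phi)$ is a polynomial in $q$. Its Bernstein coefficients are $\Delta^s_{h/K}\phi(a+hj/K)$ for $0\le j\le K-s$. By equivalence of norms on polynomials of bounded degree, each has absolute value at most $C_KB$.

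Let $h\le1/2$ and $u=h/K$. As $a$ varies, the indices $j=0$ and $j=K-s$ give all base points in $[0,1-h]$ and $[h-su,1-su]$. These intervals cover $[0,1-su]$. Thus every $s$-th difference with step at most $1/(2K)$ is bounded by $C_KB$.

A difference with any admissible step $u$ is a sum of $(2K)^s$ differences with step $u/(2K)$. Whitney's theorem therefore gives $\gamma E_{s-1}(\phi)\le B$ for some $\gamma\in(0,1]$ depending only on $K$.

The mixtures $\int\sigma L_\theta\,d\nu$ form a convex weak-* compact set, because $\Theta$ is compact and $\theta\mapsto L_\theta(\phi)$ is continuous. If $\gamma\rho$ lay outside this set, some continuous $\phi$ would satisfy
$$\gamma\rho(\phi)>\sup_\theta|L_\theta(\phi)|\ge\gamma E_{s-1}(\phi).$$
This contradicts (4). □

The *order-$s$ generator for $\rho$* draws $(a,h,q,\sigma)\sim\nu$, then independent bits $B_i\sim\mathrm{Bernoulli}(q)$, and sets $v_i=a+hB_i$. Put
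$$\xi_i=\frac{B_i-q}{q(1-q)},\qquad\xi_U=\prod_{i\in U}\xi_i.$$
Then $|\xi_i|\le4$. Given the parameters, $\mathbb E[\xi_i\phi(B_i)]=\phi(1)-\phi(0)$. Hence, for $|U|=s$, every action $S$ and every bounded Borel $\phi$,
$$\mathbb E\big[\sigma\xi_U\,\phi(x(S))\big]=\mathbf 1\{U\subseteq S\}\,\gamma\rho(\phi).\tag{5}$$
To *tilt* a generator by a nonnegative variable of mean one is to multiply its law by that variable.

### A.2 The masking distribution

**Lemma 9 (Dual witness).** *There are $\rho\in\mathcal M_s$ and a probability law $\mu$ on $[0,1]$ such that $\rho(g)\ge D_s/T$, $\rho Q\ll\mu Q$, and*
$$\int\Big(\frac{d\rho Q}{d\mu Q}\Big)^2d\mu Q\le\frac{r_s}T.$$

*Proof.* Put $\delta=\sqrt{r_s/T}$. For bounded continuous $f$, consider
$$\Psi(f;\rho,\mu)=\rho(g-Qf)+\delta\sqrt{\mu(Q(f^2))}.$$
This is convex and continuous in $f$. It is concave and weak-* continuous in $(\rho,\mu)$, because $g$, $Qf$ and $Q(f^2)$ are continuous. The pair $(\rho,\mu)$ ranges over a compact convex set, and (4) gives
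$$\max_{\rho,\mu}\Psi=E_{s-1}(g-Qf)+\delta\|f\|_Q\ge D_s/T.$$
By Sion's minimax theorem, a single pair satisfies $\Psi(f;\rho,\mu)\ge D_s/T$ for all such $f$.

Taking $f=0$ gives $\rho(g)\ge D_s/T$. Replacing $f$ by $tf$ and letting $t\to\pm\infty$ gives $|\rho(Qf)|\le\delta\|f\|_{L^2(\mu Q)}$. The Riesz representation theorem then supplies $k$ with $\|k\|_{L^2(\mu Q)}\le\delta$ and $\int f\,d\rho Q=\int fk\,d\mu Q$. Bounded continuous functions determine finite signed measures, so $k$ is the required density. □

### A.3 Change of measure and regret

Let $\mathbb P_0$ and $\mathbb P_U$ be the history laws under a null and a finite family of alternatives. For counts $n_U\in[0,T]$, Pinsker's and Jensen's inequalities give
$$\operatorname{avg}_U\mathbb E_Un_U\le\operatorname{avg}_U\mathbb E_0n_U+T\sqrt{\tfrac12\operatorname{avg}_U\mathrm{KL}(\mathbb P_0\|\mathbb P_U)}.\tag{6}$$

*Proof of Theorem 1.* Fix $s$ and take $(\rho,\mu)$ from Lemma 9. Rounds are i.i.d. With probability $1/2$, the null gives all arms one common value drawn from $\mu$. Otherwise it uses the order-$s$ generator for $\rho$. All actions have the same mean reward under the null.

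For $|U|=s$, alternative $U$ tilts the generator by $1+\eta\sigma\xi_U$, where $\eta=4^{-s}$. By (5), the law of $x(S)$ changes by $\frac12\eta\gamma\rho$ if $U\subseteq S$, and is otherwise unchanged. Thus every action missing $U$ has gap at least $\eta\gamma D_s/(2T)$.

The observation law under either environment dominates $\frac12\mu Q$. Bounding KL by $\chi^2$, a round with $U\subseteq S_t$ contributes at most
$$2\Big(\frac{\eta\gamma}2\Big)^2\frac{r_s}T\le\frac{r_s}{32T}.$$
Other rounds contribute zero.

Let $n_U$ count the rounds with $U\subseteq S_t$. On every history, $\operatorname{avg}_Un_U=T/r_s$. The chain rule bounds the average KL by $1/32$, so (6) gives
$$\operatorname{avg}_U\mathbb E_Un_U\le T/2+T/8.$$
Some alternative therefore forces expected regret at least $\frac3{16}\eta\gamma D_s$ against a fixed action containing $U$. That alternative is a distribution over oblivious sequences, so the bound holds for $\mathfrak R_Q$. Finally, $\max_sD_s\ge\Phi/K$. □

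## B Proofs of the Upper Bounds

### B.1 Exponential weights with bias and second moments

**Lemma 10.** *Let $G:[0,1]\to[-\tau,\tau]$. Suppose that, for every strictly positive law $\pi$ on actions, the learner knows numbers $V(S),b(S)\ge0$ with*
$$\sum_S\pi(S)V(S)\le\tau^2,\qquad\sum_S\pi(S)b(S)\le\bar b.$$
*Suppose also that one play from $\pi$ yields estimates satisfying, for every $v$ and $S$,*
$$\mathbb E\,\widehat G(S)^2\le V(S),\qquad|\mathbb E\,\widehat G(S)-G(x(S))|\le b(S).$$
*Then some policy has regret at most $8\tau\sqrt{T\log M}+7\bar bT$ for the reward $G$.*

*Proof.* If $\tau=0$ or $T<\log M$, use the bound $2\tau T$. Otherwise let $\eta=\tau^{-1}\sqrt{(\log M)/T}$, so that $\eta|G|\le1$. Start with unit weights and play in proportion to the weights.

In each round, set $X=\eta\widehat G(S)$ and $u=\eta^2V(S)+\eta b(S)$, and multiply the weight of $S$ by
$$Z=\begin{cases}(1+X+X^2)e^u,&u\le1,\\ e,&u>1.\end{cases}$$
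Abbreviate $G=G(x_t(S))$. We claim that, conditionally on the past,
$$\mathbb E\log Z\ge\eta G,\qquad\mathbb EZ\le1+\eta G+7u.\tag{7}$$
For $u>1$, both statements follow from $\eta|G|\le1$. For $u\le1$, the inequality $(1+X+X^2)(1-X+X^2)\ge1$ gives $\log(1+X+X^2)\ge X-X^2$, which proves the first. The second follows from $\mathbb EZ\le(1+\eta G+u)(1+2u)$.

Let $\mathcal W$ be the final total weight. By (7) and Jensen's inequality, every fixed $S$ satisfies
$$\eta\sum_tG(x_t(S))\le\mathbb E\log\mathcal W\le\log M+\eta\,\mathbb E\sum_tG(x_t(S_t))+7T(\eta^2\tau^2+\eta\bar b).$$
Rearranging proves the lemma. □

### B.2 Reconstructing actions

Let $\chi_s(S)$ be the incidence vector of the $s$-subsets of $S$. An *order-$s$ reconstruction* is a matrix $\alpha$ with $\sum_{S'}\alpha(S,S')\chi_s(S')=\chi_s(S)$ for all $S$. Given $\pi$, put
$$\ell(S)=\sum_{S'}|\alpha(S,S')|,\qquad w(S)=\sum_{S'}\frac{\alpha(S,S')^2}{\pi(S')}.$$
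For $s=K$, the identity matrix gives $\ell=1$ and $\mathbb E_\pi w=M$.

**Lemma 11.** *Let $\pi$ be strictly positive.*

*(i) For every $s$, some reconstruction has $\mathbb E_\pi w\le\binom Ns$ and $\mathbb E_\pi\ell\le\binom Ns^{1/2}$.*

*(ii) For $K=2$ and $s=1$, some reconstruction has $\ell\le L$ and $\mathbb E_\pi w\le4NL(1+\log M)$, where $L=2\lceil\log_2N\rceil$.*

*Proof.* (i) Let $\Sigma=\mathbb E_\pi\chi_s\chi_s^\top$ and take $\alpha(S,S')=\pi(S')\chi_s(S)^\top\Sigma^+\chi_s(S')$. This is a reconstruction because each $\chi_s(S)$ lies in the range of $\Sigma$. It has $\mathbb E_\pi w=\operatorname{rank}\Sigma$, and $\ell\le\sqrt w$ by Cauchy–Schwarz.

(ii) Process the edges of the complete graph in nonincreasing order of $\pi$. Put each edge into the first of the layers $H_1,H_2,\dots$ that does not yet contain a simple path of odd length below $L$ between its endpoints. No layer contains an even cycle of length at most $L$, since the last edge of that cycle would have been rejected.

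Each layer has fewer than $4N$ edges. Otherwise it has a bipartite subgraph with at least $2N$ edges. Repeatedly deleting vertices of degree at most two leaves a nonempty graph of minimum degree at least three. This graph has no cycle of length at most $L$, so a ball of radius $L/2$ contains more than $2^{L/2}\ge N$ vertices, a contradiction.

An edge $S\in H_j$ has $j$ edge-disjoint odd paths between its endpoints: the edge itself, and one path in each earlier layer. Every edge on these paths has probability at least $\pi(S)$. Alternating signs along any one path reconstruct $\chi_1(S)$. Averaging the $j$ reconstructions gives $\ell(S)\le L$ and $\pi(S)w(S)\le L/j$. Summing over at most $M$ layers proves the claim. □

### B.3 Proof of Theorem 2

For fixed $v$, a polynomial of degree at most $s$ in $x(S)$ is a linear function of $\chi_s(S)$. Indeed, it expands in the indicators $\mathbf 1\{U\subseteq S\}$ with $|U|\le s$, and
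$$\binom{K-|U|}{s-|U|}\mathbf 1\{U\subseteq S\}=\sum_{U'\supseteq U,\ |U'|=s}\mathbf 1\{U'\subseteq S\}.$$
An order-$s$ reconstruction therefore reproduces such polynomials exactly.

Choose any statistics $F_1,\dots,F_K$ and put
$$F_{K+1}=0,\qquad f_s=F_s-F_{s+1},\qquad e_s=E_{s-1}(g-QF_s),\qquad G=QF_1=\sum_sQf_s.$$
The regret for $g$ exceeds that for $G$ by at most $2e_1T$. For $s<K$, we have $Qf_s=(g-QF_{s+1})-(g-QF_s)$, so $E_s(Qf_s)\le e_s+e_{s+1}$.

Use reconstructions $\alpha_s$ from Lemma 11 for $s<K$, and the identity for $s=K$. After playing $S'\sim\pi$ and observing $Y$, set
$$\widehat G(S)=\sum_{s=1}^K\frac{\alpha_s(S,S')}{\pi(S')}f_s(Y).$$
The order-$K$ term is unbiased. The moment conditions of Lemma 10 hold with
$$b(S)=\sum_{s<K}(1+\ell_s(S))(e_s+e_{s+1}),\qquad V(S)=K\sum_s\|f_s\|_Q^2\,w_s(S).$$
Let $\bar w_s\ge1$ and $\bar\ell_s$ be the stated bounds on $\mathbb E_\pi w_s$ and $\mathbb E_\pi\ell_s$. Take $\tau^2=K\sum_s\|f_s\|_Q^2\bar w_s$, which also ensures $|G|\le\tau$. Lemma 10 gives
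$$\mathfrak R_Q\le C_K\sqrt{T\log N}\sum_s\big(\|F_s\|_Q+\|F_{s+1}\|_Q\big)\sqrt{\bar w_s}+C_KT\Big(1+\max_{s<K}\bar\ell_s\Big)\sum_se_s.$$

For (b), Lemma 11(i) gives $\bar w_s\le C_Kr_s$ and $\bar\ell_s\le N^{(K-1)/2}$. For (a), Lemma 11(ii) gives $\bar w_1\le Cr_1\log^2N$ and $\bar\ell_1\le C\log N$, while $\bar w_2=r_2$. Use $r_s\le r_{s+1}$ and optimize each $F_s$ separately. The lower bound in (a) is Theorem 1. □

## C Calculations for Particular Channels

### C.1 A common lower estimate

**Lemma 12.** *Suppose $g(0)=0$, $g(1)=1$, and $g$ is the mean of a statistic. Let $d_Q=\inf_f\sup_x|x-Qf(x)|$. Then $D_2\ge\min\{d_QT/2,\ \psi_2/4\}$.*

*Proof.* Fix $f$. Let $a+bx$ be a best affine approximant to $g-Qf$, with error $e$.

If $|b|\ge1/2$, then $(g-Qf-a)/b$ is the mean of a statistic and lies within $2e$ of $x$. Hence $e\ge d_Q/2$.

If $|b|<1/2$, comparing $x=0$ with $x=1$ gives $1-|b|\le2e+2\|f\|_Q$. Hence $e+\|f\|_Q\ge1/4$, and the objective in (2) is at least $\psi_2/4$. □

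If in addition $Y\in[0,1]$ has mean $g(x)$, the statistics $0$ and $Y$, together with (3), give
$$\psi_1/2\le D_1\le\psi_1,\qquad D_2\le\min\{TE_1(g),\sqrt{r_2T}\}.\tag{8}$$
For $K=2$, we have $r_2=\binom N2\asymp N^2$.

### C.2 Proof of Theorem 3

The inverse of $g_\epsilon$ is
$$u_\epsilon(y)=\frac{\sqrt{(1-\epsilon)^2+4\epsilon y}-(1-\epsilon)}{2\epsilon}.$$
For $y\in[0,1]$, the expression under the root lies in $[1/4,9/4]$. Thus, for every $j\ge1$, the derivative $u_\epsilon^{(j)}$ has constant sign and
$$|u_\epsilon^{(j)}(y)|\asymp_j\epsilon^{j-1}.\tag{9}$$

Under the $m$-sample channel, the mean of every statistic is a polynomial of degree at most $m$ in $g$. Conversely, for $j\le m$, the statistic $\binom{mY}j/\binom mj$ lies in $[0,1]$ and has mean $g^j$.

It follows that $d_Q=E_m(u_\epsilon)$. An $(m+1)$-st difference with step $1/(m+1)$, together with (9), gives $d_Q\ge c_m\epsilon^m$. Also $E_1(g_\epsilon)=\epsilon/8$. Lemma 12 and (3) yield
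$$D_2\ge c_m\big(\epsilon\psi_2+\min\{\epsilon^mT,N\sqrt T\}\big).$$

For the reverse inequality, the function $y-(1-\epsilon)u_\epsilon(y)$ equals $\epsilon x^2$ at $y=g_\epsilon(x)$. It vanishes together with its first derivative at zero. By (9), its degree-$m$ Taylor polynomial at zero has coefficients $O_m(\epsilon)$ and uniform error $O_m(\epsilon^m)$. The corresponding statistic, combined with (8), gives
$$D_2\le C_m\min\big\{\epsilon T,\ \epsilon N\sqrt T+\epsilon^mT,\ N\sqrt T\big\}.$$
For $T\le N^2$, the first entry matches the lower bound. For $T>N^2$, the minimum of the other two does. Theorem 2(a) and (8) complete the proof. □

### C.3 Proofs of Corollaries 4 and 6

For Corollary 4, $d_Q$ is the distance from $u_\epsilon$ to the span of the $n$ functions $y\mapsto P_y(\{z\})$, where $z$ ranges over the alphabet. This span does not depend on $\epsilon$.

The functions $u_\epsilon$ are linearly independent. Each is analytic to the right of its own branch point $-(1-\epsilon)^2/(4\epsilon)$, where its derivative diverges, and these points are distinct. A nontrivial linear relation on $[0,1]$ would continue to the rightmost branch point involved. Exactly one derivative diverges there, which is impossible.

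Hence $d_Q>0$ for all but at most $n$ values of $\epsilon$. Lemma 12 gives $D_2\ge cN\sqrt T$ for $T\ge N^2/d_Q^2$. Apply Theorem 1. □

For Corollary 6, $\|g-x\|_\infty=\epsilon$, so $E_1(g)\le\epsilon$. Under the noiseless reward channel, every $Qf$ is constant on $[1-\epsilon,1]$, so $d_Q\ge\epsilon/2$. Lemma 12 and (8) give $D_2\asymp\min\{\epsilon T,N\sqrt T\}$. For the exact aggregate, equality in (3) gives $\Phi\le\psi_1+\epsilon\psi_2$. Apply Theorem 2(a) to both channels. □

### C.4 Proof of Theorem 5

Let $\phi$ be Lipschitz on $[0,1]$ with $\phi(0)=0$, and put $f(y)=2\phi'(y-1)\mathbf 1\{1\le y\le2\}$. For $y\in[0,1]$,
$$\mathbb Ef(y+W)=\int_1^{1+y}\phi'(z-1)\,dz=\phi(y).$$
Thus $\phi\circ g$ is the mean of a statistic of norm at most $2\operatorname{Lip}(\phi)$.

Take $g=g_\beta^+$, and let $h_s(x)=\sum_{j\ge s}\beta_jx^j$ and $B_s=\sum_{j\ge s}\beta_j$. We claim that
$$0\le h_s'\le2KB_s\,g'.$$
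If $B_s\ge1/2$, this follows from $h_s'\le g'$. Otherwise the terms of degree below $s$ give $g'(x)\ge x^{s-1}/2$, while $h_s'(x)\le KB_sx^{s-1}$.

Applying the first paragraph to $\phi=h_s\circ g^{-1}$ gives a statistic $f^{(s)}$ with mean exactly $h_s$ and norm at most $4KB_s$. Set $h_{K+1}$, $B_{K+1}$ and $f^{(K+1)}$ equal to zero.

Let $d$ be the number of orders $s$ with $r_s\le T$. Apply Theorem 2(b) to the truncated link $\bar g=g-h_{d+1}$, keeping the channel $Q$. Use $F_s=f^{(s)}-f^{(d+1)}$ for $s\le d$, and $F_s=0$ for $s>d$. In both cases $\bar g-QF_s$ has degree below $s$, so every approximation term vanishes. The regret for $\bar g$ is at most
$$C_K\sqrt{\log N}\sum_{s\le d}B_s\psi_s\le KC_K\sqrt{\log N}\,F_\beta.$$
Truncation adds at most $TB_{d+1}\le F_\beta$.

For $g_\beta^-$, the variable $1-Y$ is $g_\beta^+(1-x)$ plus uniform noise. The same statistics applied to $1-Y$ have means $h_s(1-x)$. The argument is unchanged after reversing signs. The comparison with $\mathfrak R_{\rm SB}$ follows from (1). □

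## D Proof of the Amplification Theorem

All constants in this appendix depend only on $K$, and $N$ is large. Write $m=2K-2$. The parameter choices give $\epsilon^2T=\sqrt{NT}$ and $\epsilon^4T=N$.

### D.1 The decoding costs

The statistic $Y$ gives $D_1\le\sqrt{NT}$. Since $K\le m$, some statistic of norm at most $\epsilon$ has mean $\epsilon g^K$. Moreover, $g-\epsilon g^K=(1-\epsilon)x+O(\epsilon^2)$. Hence, for $s\ge2$,
$$D_s\le C\epsilon^2T+\epsilon\sqrt{N^KT}\le C'\sqrt{NT}.$$
This proves the bound on $\Phi$.

### D.2 A perturbation that the channel cannot see

Put $\kappa=\epsilon/(1-\epsilon)$ and $y=g(x)/(1-\epsilon)=x+\kappa x^K$. Uniformly on $[0,1]$,
$$x^j=y^j-j\kappa y^{j+K-1}+O(\epsilon^2)\qquad(1\le j\le K).$$
Substituting the case $j=K$ into $x=y-\kappa x^K$ gives
$$x=y-\kappa y^K+K\kappa^2y^{m+1}+O(\epsilon^3).$$

Let $\rho$ put weight $(-1)^{m+1-i}\binom{m+1}i$ at the point where $y=i/(m+1)$, for $0\le i\le m+1$. It annihilates $1,y,\dots,y^m$, and $\rho(y^{m+1})$ is a positive constant. Every outcome probability of the channel is a polynomial in $y$ of degree at most $m$. Therefore
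$$\rho Q=0,\qquad\rho(g)=0,\qquad\rho(x)\ge c\epsilon^2,\qquad\rho(x^j)=O(\epsilon^2)\quad(1\le j<K).$$

Let $\rho_1$ be the measure on $\{0,1/K,\dots,(K-1)/K\}$ whose moments of orders $0,\dots,K-1$ agree with those of $\epsilon^{-2}\rho$. Inverting a fixed Vandermonde matrix gives $\|\rho_1\|=O(1)$. Set $\rho_K=\rho-\epsilon^2\rho_1$. After scaling all three measures by one positive constant,
$$\rho=\epsilon^2\rho_1+\rho_K,\qquad\rho_1\in\mathcal M_1,\qquad\rho_K\in\mathcal M_K,\qquad\rho_1(g)\asymp1.\tag{10}$$

Finally, define $\rho_0(\phi)=2^{-K}\Delta_{1/K}^K\phi(0)$. Then $\rho_0\in\mathcal M_K$ and $\rho_0(g)=\epsilon K!/(2K)^K$.

### D.3 The hypergraph and its weights

Let $k=\lfloor c_0\sqrt{\log N}\rfloor$, $\Lambda=(K-1)^k$ and $n=N^{1/(2k+3)}$. For a small enough constant $c_0>0$, we have $n\ge\Lambda^4$.

Include each $K$-set independently with probability $n/N^{K-1}$. The expected number of edges is at least $nN/K^K$. A cycle of length $j\ge2$ is an alternating cyclic sequence of $j$ distinct vertices and $j$ distinct edges in which consecutive members are incident. The expected number of such cycles is at most
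$$N^j\big(N^{K-2}\cdot n/N^{K-1}\big)^j=n^j.$$
The sum over $j\le2k+3$ is at most $2N$. Delete one edge from each short cycle, and then delete any surplus edges. Some outcome leaves a hypergraph $\mathcal H$ with exactly $H=\Lambda^3N$ edges and no cycle of length at most $2k+3$.

Fix $A\in\mathcal H$. The *depth* of a vertex is its distance from $A$, counted in edges, so the vertices of $A$ have depth zero. The *level* of an edge $S\ne A$ is the least depth of its vertices.

The ball of radius $2k+3$ around $A$ in the vertex–edge incidence graph is a tree. Hence an edge of level $j\le k$ has one vertex of depth $j$ and $K-1$ vertices of depth $j+1$. Those $K-1$ vertices belong to no other edge of level $j$.

Give a vertex of depth $j\le k$ the weight $w_i=(-1/(K-1))^j$, and give all other vertices weight zero. Let $\partial$ be the set of edges of level $k$. For $S\in\mathcal H$, the sum $w(S)=\sum_{i\in S}w_i$ satisfies
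$$w(S)=\begin{cases}K,&S=A,\\(-1)^k/\Lambda,&S\in\partial,\\0,&\text{otherwise}.\end{cases}\tag{11}$$
Every action, whether or not it lies in $\mathcal H$, has $|w(S)|\le K$.

### D.4 The environments

Put $\eta=4^{-K}$ and $\lambda=\eta\Lambda\epsilon^2$. Each round independently has one of four equally likely types.

1. All arms equal $1/2$.
2. Choose $U\in\mathcal H$ uniformly, and use the order-$K$ generator for $\rho_0$ tilted by $1+\eta\sigma\xi_U$.
3. Use the order-one generator for $\rho_1$. Under alternative $A$, tilt it by $1+\lambda\sigma\sum_iw_i\xi_i$.
4. Use the order-$K$ generator for $\rho_K$. Under alternative $A$, tilt it by $\prod_{U\in\partial}\big(1+(-1)^k\eta\sigma\xi_U\big)$.

The null leaves types 3 and 4 untilted. All tilts are nonnegative, because $4N\lambda\le1$ and $\eta|\xi_U|\le1$.

Expand the product in type 4. A term involving $j$ edges contains $j(K-1)$ vertices of depth $k+1$. Their centered variables each occur exactly once, so every nonconstant term has mean zero. If $j\ge2$, there are at least $2K-2>K$ such vertices, and one lies outside any given action. Hence only the terms with $j=1$ change the law of an action's average.

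By (5), type 2 gives every edge of $\mathcal H$ a reward bonus over the other actions of
$$\zeta=\frac{\eta\gamma\rho_0(g)}{4H}\asymp\frac\epsilon H.$$
Passing from the null to alternative $A$ changes the law of $x(S)$ by
$$\frac\gamma4\Big[\lambda w(S)\rho_1+\mathbf 1\{S\in\partial\}(-1)^k\eta\rho_K\Big].\tag{12}$$
For $S\in\partial$, equations (10) and (11) show that (12) is a multiple of $\rho$. It then changes neither the observation law nor the mean reward. For the remaining edges $S\ne A$ of $\mathcal H$, it is zero.

The mean reward of $A$ increases by
$$\delta=\gamma\lambda K\rho_1(g)/4\asymp\Lambda\epsilon^2.$$
Actions outside $\mathcal H$ gain at most $\delta$, and $\delta/\zeta\asymp\Lambda^4N\epsilon\to0$. Thus every action other than $A$ has gap at least $\delta$ under alternative $A$.

Type 1 keeps each of the $m+1$ outcome probabilities above a positive constant. By (12), a play of $A$ or of an action outside $\mathcal H$ contributes $O(\lambda^2)$ to the KL divergence. All other plays contribute zero.

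### D.5 Regret calculation

Fix a policy, and let $n_{\rm out}$ be its expected number of plays outside $\mathcal H$ under the null. Its null regret is at least $\zeta n_{\rm out}$. Either this is at least $\delta T$, or $n_{\rm out}<\delta T/\zeta$. In the latter case, using $\lambda^2T\asymp\Lambda^2N$,
$$\operatorname{avg}_{A\in\mathcal H}\mathrm{KL}(\mathbb P_0\|\mathbb P_A)\le C\lambda^2\Big(\frac TH+\frac{\delta T}\zeta\Big)\le C'\big(\Lambda^{-1}+\Lambda^6N^{2-K}\big)=o(1).$$
By (6), the expected fraction of plays of $A$ under alternative $A$, averaged over $A$, is at most $1/H+o(1)$. Some alternative therefore forces regret at least $\delta T/2$.

In both cases,
$$\mathfrak R_Q\ge\delta T/2\ge c\Lambda\sqrt{NT}.$$
Since $K\ge3$, we have $\Lambda\ge2^k$, which proves Theorem 7. □

## E Detailed Discussion of Related Work

**Hidden interactions.** Simchowitz et al. (2016) hid the value of a subset in high-order dependence. Anonymous (2027) developed the parity perturbation, its finite-difference reward identity and the coverage count used in Appendix A, as well as the subset lift used in Appendix B.3. Han et al. (2021) also obtained hard distributions by duality, matching the mean rewards seen through one Bernoulli sample. Lemma 8 realizes every signed measure that annihilates low-degree polynomials, with a loss depending only on $K$. This lets the construction adapt to an arbitrary channel.

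**Duality and decoding.** The equivalence between two-point lower bounds and bias–variance optimization is due to Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019). Lemma 9 is a version of their argument with polynomial constraints. The unbiased moment statistics for binomial samples and the inversion of uniform noise are classical. Foster et al. (2022) describe adversarial decision problems through a general complexity measure. Here that measure would involve distributions on $[0,1]^N$, whereas (2) involves only functions of one variable.

**Reconstruction.** Lemma 11(ii) adapts the greedy spanner of Althöfer et al. (1993) and the spanner bundles of Koutis (2014) to odd paths. Lemma 10 combines an optimistic bonus in the manner of Auer et al. (2002) with a quadratic multiplier in the manner of Catoni (2012).

**Error amplification.** Du et al. (2020) and Lattimore et al. (2020) showed that linear approximation error can be amplified for worst-case features. Maran and Szepesvári (2026) give kernel settings with only polylogarithmic amplification. The deletion argument in Appendix D.3 goes back to Erdős and Hajnal (1966), and alternating, geometrically decaying weights on trees appear in Guruswami et al. (2022). Theorem 7 produces amplification with a known link and with all $K$-subsets available: the adversary creates both the restricted action family and the unobservable error through the arm values.
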